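# On metric pseudo-regularity with several centers and uniform estimates for nearly degenerate mathematical programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer's metric pseudo-(sub)regularity of order $k+1$ allows the regularity modulus of a multifunction to grow like $\|x-\bar x\|^{-k}$ near a degenerate solution $\bar x$. We ask what becomes of this estimate when the data are perturbed, and replace the weight by $\prod_{j=1}^k\|x-z_j\|^{-1}$ with $k$ movable centers. Let $S$ be a closed multifunction between Euclidean spaces which is semialgebraic, or definable in a polynomially bounded o-minimal structure. Let $P$ range over a ball of polynomial mappings of degree at most $q$, where $q\ge k$. We show that on a given ball, and for suitably small right-hand sides and residuals, $P+S$ satisfies such an estimate with constant $C/\mathrm d(P,E)$, where $E$ has codimension at least $k+1$. The codimension, the degree and the power of the distance cannot be improved in general, and the result fails in every o-minimal structure which is not polynomially bounded. For generic, sufficiently smooth $k$-parameter families with such a set-valued part, we obtain error bounds up to $k$ points, multiplier estimates and growth conditions whose constants are uniform on compact parameter sets.

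**Key words.** Metric pseudo-regularity, error bound, condition number, Sard theorem, Lipschitz stratification

**AMS subject classification.** 49J53, 90C31, 14P10, 32S60

## 1 Introduction

Metric regularity of a multifunction $M:\mathbb R^n\rightrightarrows\mathbb R^m$ near a point $(\bar x,0)$ of its graph is the estimate

$$\mathrm d(x,M^{-1}(y))\le\kappa\,\mathrm d(y,M(x))\tag{1}$$

for all $(x,y)$ close to $(\bar x,0)$. For solutions $\bar x$ of $0\in M(x)$ at which (1) fails, Gfrerer [9] introduced *metric pseudo-subregularity of order* $\gamma$,

$$\mathrm d(x,M^{-1}(0))\le\frac{\kappa}{\|x-\bar x\|^{\gamma-1}}\,\mathrm d(0,M(x))\quad\text{for }x\ne\bar x\text{ near }\bar x,\tag{2}$$

together with a version with variable right-hand side, called *metric pseudo-regularity*. For further developments see [2, 18], and for related higher-order estimates see [23].

Estimate (1) survives small smooth perturbations of $M$. Estimate (2) is tied to the point $\bar x$, which after a perturbation is usually no longer a degenerate solution, or no solution at all. The perturbed system may be regular, but with arbitrarily large moduli. We therefore ask: *is there a form of (2) which holds with one constant for a degenerate system and all its neighbors?*

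The function $x^3-3p^2x$ suggests an answer. Its derivative is $3(x-p)(x+p)$, so the double center of the weight $|x|^2$ splits into two simple ones. This leads us to replace $\|x-\bar x\|^k$ by $\|x-z_1\|\cdots\|x-z_k\|$, where the *centers* $z_j$ depend on the data and need not be solutions. We denote the best constant in the resulting estimate on a ball $U$ by $\kappa_k(M;U)$, see Definition 1.

For a multifunction of several variables there is no derivative to factorize. Our main result, Theorem 2, shows that the splitting takes place nevertheless. If $S$ is closed and semialgebraic, and $P$ ranges over a ball of polynomial mappings of degree at most $q$, where $q\ge k$, then

$$\kappa_k(P+S;U)\le\frac{C}{\mathrm d(P,E)}\qquad\text{with }\operatorname{codim}E\ge k+1.\tag{3}$$

Each center thus removes one more codimension of bad data, whatever the dimensions and the singularities of $S$. In particular, the set where $\kappa_k>t$ has volume $O(t^{-k-1})$. The constant $C$ and the set $E$ are not explicit, and $E$ may be larger than the set where $\kappa_k=\infty$.

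The closest earlier result is Ioffe's Sard theorem for tame multifunctions [13]. It is the qualitative form of the case $k=0$, and we use it in the proof. It underlies genericity results in optimization such as [3, 7]. Estimates of condition numbers by the inverse distance to a discriminant [4, 5] and Yomdin's quantitative Sard theorem [25] also correspond to $k=0$. The degeneracies in generic families have been classified for nonlinear programs with one parameter [14], and for smooth equality and inequality constraints with at most four parameters [12]. The error bounds for parametric polynomial systems in [15] have exponents depending on the degrees and the dimensions. We do not know of an earlier estimate of the form (3) for $k\ge1$. Its proof needs no classification.

Section 2 collects the results which we quote. Section 3 introduces pseudo-regularity with several centers, and section 4 characterizes it by a dual test at $k+1$ points. In section 5 we prove (3) and discuss its sharpness. Section 6 treats smooth data: $k$ centers and a single constant suffice along a generic $k$-parameter family, and for polyhedral $S$ a pointbased condition bounds the number of centers near a given degenerate solution. Section 7 applies this to mathematical programs.

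All spaces are Euclidean, $n,m\ge1$, and $\mathscr B$ is the closed unit ball. Balls are closed and have positive radius. A multifunction is *closed* if its graph is closed. By $\mathscr P_q$ we denote the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree at most $q$, with a fixed Euclidean norm. Empty products equal $1$, and $\inf\emptyset=\infty$.

## 2 Preliminaries

The *regular normal cone* $\hat N(a;A)$ to a set $A$ at $a\in A$ consists of all $v$ with $\langle v,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in A$. Limits of regular normals at points tending to $a$ form the *limiting normal cone* $N(a;A)$. A regular normal is orthogonal to the velocity of every differentiable curve in $A$ passing through $a$. If $F$ is continuously differentiable, a change of coordinates gives

$$(x^*,-y^*)\in\hat N((x,F(x)+s);\operatorname{gph}(F+S))\iff(x^*-\nabla F(x)^*y^*,-y^*)\in\hat N((x,s);\operatorname{gph}S).\tag{4}$$

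By the Mordukhovich criterion [22, Theorem 9.43], a closed multifunction is metrically regular near a point of its graph if and only if the graph has no limiting normal $(0,-y^*)\neq0$ there.

Unless stated otherwise, *definable* means definable in a fixed o-minimal structure on the real field which is *polynomially bounded*. The latter means that every definable function of one variable is $O(t^\nu)$ as $t\to\infty$, for some $\nu$. Semialgebraic sets and globally subanalytic sets are examples. We use definable choice, $C^1$ cell decomposition and the properties of dimension [6]. A bounded definable set of dimension $j$ can be covered by $O(\varepsilon^{-j})$ balls of radius $\varepsilon\le1$ [25].

We need three further results.

**(A) Sard's theorem** [13, Theorem 1]. Let $M:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed and definable. The values $b$ for which $M$ fails to be metrically regular near some $(x,b)\in\operatorname{gph}M$ form a definable set of dimension less than $m$.

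**(B) Lipschitz stratifications.** Every compact definable set $X$ has a filtration $X=X^{\dim X}\supset\dots\supset X^0\supset X^{-1}=\emptyset$ by closed definable sets with the following properties. Each $X^i\setminus X^{i-1}$ is empty or a $C^1$ manifold of dimension $i$. Call a vector field *stratified* if it is tangent to these manifolds. Then there is a constant $C_0$ such that, for compact $W$ with $X^{i-1}\subset W\subset X^i$, every stratified field on $W$ with Lipschitz constant $L$ and norm at most $1$ extends to a stratified field on $X$ with Lipschitz constant $C_0(1+L)$.

The notion is due to Mostowski [17]. For existence see [21, 19, 11]. The extension property follows by repeated application of [20, Proposition 1.5].

**(C) Kergin interpolation** (see [1, Section 3]). Let $a_0,\dots,a_q$ be nodes in a ball $\Omega$, not necessarily distinct. For $G$ of class $C^q$ put

$$KG(x):=\sum_{j=0}^q\int_{\Sigma_j}\nabla^jG(t_0a_0+\dots+t_ja_j)(x-a_0,\dots,x-a_{j-1})\,dt,$$

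where $\Sigma_j$ is the standard simplex with mass $1/j!$. Then $K$ is a linear projection onto $\mathscr P_q$. At every node occurring at least twice, $KG$ and $G$ have the same value and first derivative. The formula shows that $\|KG\|\le C\|G\|_{C^q(\Omega)}$, uniformly in the nodes. If $G$ is $C^{q+1}$ jointly in $x$ and a parameter, then $KG$ is $C^1$ in the nodes and the parameter.

## 3 Metric pseudo-regularity with several centers

For an integer $k\ge0$ and $z=(z_1,\dots,z_k)\in(\mathbb R^n)^k$ we put $Z:=\{z_1,\dots,z_k\}$ and

$$w_z(x):=\prod_{j=1}^k\|x-z_j\|,\qquad\delta_z(x):=\min\{1,\mathrm d(x,Z)\}.$$

**Definition 1.** A closed multifunction $M:\mathbb R^n\rightrightarrows\mathbb R^m$ is *metrically pseudo-regular on $U\subset\mathbb R^n$ with centers $z$ and modulus $\kappa>0$* if

$$\mathrm d(x,M^{-1}(y))\le\frac{\kappa}{w_z(x)}\,\mathrm d(y,M(x))\tag{5}$$

for all $x\in U\setminus Z$ and all $y$ with

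$$\kappa\|y\|\le w_z(x),\qquad\kappa\,\mathrm d(y,M(x))\le\delta_z(x)w_z(x).\tag{6}$$

We write $\kappa_k(M;U)$ for the infimum of all $\kappa$ for which $k$ such centers exist.

The property persists when $\kappa$ is increased. If all centers equal $\bar x$, then (5) and the second condition in (6) are, near $\bar x$, those of [9, Definition 1] with order $k+1$. The first condition in (6) is an additional restriction, which localizes the property at the right-hand side $0$.

**Lemma 1.** *In the situation of Definition 1 put $e(x):=\min\{1,\mathrm d(x,M^{-1}(0)\cup Z)\}$. Then*

$$e(x)^{k+1}\le e(x)w_z(x)\le\kappa\,\mathrm d(0,M(x))\qquad\forall x\in U.\tag{7}$$

*If $\bar x\in M^{-1}(0)\cap\operatorname{int}U$ occurs $j$ times among the centers, then (2) holds with $\gamma=j+1$ and some constant.*

*Proof.* The first inequality follows from $e\le\delta_z$. The second is trivial on $Z$. For $x\notin Z$ it follows from (5) if (6) holds with $y=0$, and from $e\le\delta_z$ otherwise. Near $\bar x$ we have $e(x)=\mathrm d(x,M^{-1}(0))$ and $w_z(x)\ge c\|x-\bar x\|^j$ with $c>0$, which gives (2). □

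**Remark 1.** For $j=1$, condition (6) holds near $\bar x$ whenever $\|y\|\le\delta\|x-\bar x\|$ and $\mathrm d(y,M(x))\le\delta\|x-\bar x\|^2$ with small $\delta$. Then $M$ is metrically pseudo-regular of order $2$ in the sense of [9] in every direction $(u,0)$, $u\ne0$. The set $Z$ cannot be omitted from (7): the equation $x^2+p=0$ has arbitrarily small residuals and no solution as $p\downarrow0$.

## 4 A dual characterization

For a closed multifunction $M$ define

$$\sigma_M(x):=\inf\{\|y\|+\|x^*\|\mid y\in M(x),\ \|y^*\|=1,\ (x^*,-y^*)\in\hat N((x,y);\operatorname{gph}M)\}.$$

For a smooth equation this is the residual plus the surjection modulus of the Jacobian, a combination also used in [4]. By (4),

$$\sigma_{F+S}(x)=\inf\{\|F(x)+s\|+\|\nabla F(x)^*y^*+\xi\|\},\tag{8}$$

where the infimum is over $s\in S(x)$, $\|y^*\|=1$ and $(\xi,-y^*)\in\hat N((x,s);\operatorname{gph}S)$. Hence $\sigma_{F+S}(x)$ depends on $F$ only through $(F(x),\nabla F(x))$. Where it is finite, this dependence is Lipschitz, uniformly in $x$.

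For distinct points $x_0,\dots,x_k$ we always write $W_i:=\prod_{j\ne i}\|x_i-x_j\|$. For a set $\Omega$ we put

$$\omega_k(M;\Omega):=\inf\Big\{\max_{0\le i\le k}\frac{\sigma_M(x_i)}{W_i}\ \Big|\ x_0,\dots,x_k\in\Omega\text{ distinct}\Big\}.$$

This quantity does not involve centers, but it detects their existence.

**Theorem 1.** *Let $M$ be closed.*

1. *Let $\Omega$ be a ball and $\omega_k(M;\Omega)\ge c>0$. Then there is $z\in\Omega^k$ with*
$$\sigma_M(x)\ge c\,w_z(x)\qquad\forall x\in\Omega.\tag{9}$$
*If $U+r\mathscr B\subset\Omega$ with $0<r\le1$, then $M$ is metrically pseudo-regular on $U$ with centers $z$ and modulus $2^{k+3}/(cr)$.*

2. *If $M$ is metrically pseudo-regular on $U$ with $k$ centers $z$ and modulus $\kappa$, then $\sigma_M\ge w_z/\kappa$ on $U$, and $\omega_k(M;U)\ge c_{n,k}/\kappa$. Here $c_{n,k}>0$ depends only on $n$ and $k$.*

*Proof.* 1. For $k=0$, (9) is the assumption. For $k\ge1$ we choose the centers as weighted Fekete points, a device from potential theory [24]. Put $\sigma:=\min\{\sigma_M,c(\operatorname{diam}\Omega)^k\}$. Every tuple of $k+1$ distinct points of $\Omega$ still has an index $i$ with $\sigma(x_i)\ge cW_i$. For $\eta>0$ and a tuple $a$ of any length let

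$$\Phi(a):=\prod_{i<j}\|a_i-a_j\|\Big/\prod_j(\sigma(a_j)+\eta).$$

The supremum $\Phi^*$ of $\Phi$ over $\Omega^k$ is finite and positive. Choose $z^\eta\in\Omega^k$ with $(1+\eta)\Phi(z^\eta)\ge\Phi^*$.

Let $x\in\Omega$ differ from all $z^\eta_j$, and put $\mathbf x=(x_0,\dots,x_k):=(x,z^\eta)$. For every $i$, the number $\Phi(\mathbf x)$ equals $W_i/(\sigma(x_i)+\eta)$ times the value of $\Phi$ at the tuple with $x_i$ omitted. We use this once for $i=0$ and once for an index with $\sigma(x_i)\ge cW_i$, and obtain

$$\Phi(z^\eta)\frac{w_{z^\eta}(x)}{\sigma(x)+\eta}=\Phi(\mathbf x)\le\frac{\Phi^*}{c}.$$

Thus $c\,w_{z^\eta}\le(1+\eta)(\sigma+\eta)$ on all of $\Omega$. Any cluster point $z$ of $z^\eta$ as $\eta\downarrow0$ satisfies (9).

Now let $\kappa:=2^{k+3}/(cr)$, and let $x\in U\setminus Z$ and $y$ satisfy (6). Put $a:=2^{-k-2}c\,w_z(x)$ and $\Delta:=\mathrm d(y,M(x))$. We may assume $\Delta>0$. Since $w_z(x)/\kappa=ar/2$, we have $\|y\|\le a/2$ and $\Delta\le ar\delta_z(x)/2$. Let $(\tilde x,\tilde y)$ minimize the coercive function

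$$(x',y')\mapsto\|y'-y\|+a^2\|x'-x\|^2/\Delta$$

over $\operatorname{gph}M$. The minimum is at most $\Delta$. Hence $\|\tilde y\|\le a$ and $\|\tilde x-x\|\le\Delta/a\le r\delta_z(x)/2$. It follows that $\tilde x\in\Omega$ and, by (9),

$$\sigma_M(\tilde x)\ge2^{-k}c\,w_z(x)=4a.$$

If $\tilde y\ne y$, the negative gradient of the minimized function is a regular normal $(x^*,-y^*)$ with $\|y^*\|=1$ and $\|x^*\|\le2a$. This gives $\sigma_M(\tilde x)\le3a$, which is impossible. So $\tilde y=y$, and $\mathrm d(x,M^{-1}(y))\le\Delta/a\le\kappa\Delta/w_z(x)$.

2. Let $x\in U\setminus Z$, and let $y,x^*,y^*$ be as in the definition of $\sigma_M(x)$. We may assume $\kappa\|y\|<w_z(x)$. For small $t>0$ the point $y-ty^*$ satisfies (6). So it has a preimage $x_t$ with $\|x_t-x\|\le\kappa t/w_z(x)$. The normal inequality $\langle x^*,x_t-x\rangle+t\le o(t)$ now gives $\|x^*\|\ge w_z(x)/\kappa$. This proves the first assertion.

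Let $x_0,\dots,x_k\in U$ be distinct. There is a unit vector $v$ with $|\langle v,x_i-x_j\rangle|\ge\beta\|x_i-x_j\|$ for all $i,j$, where $\beta=\beta(n,k)>0$. Indeed, for small $\beta$ each pair excludes only a small part of the sphere. Put $t_i:=\langle v,x_i\rangle$ and $\chi(t):=\prod_j(t-\langle v,z_j\rangle)$. Since $\chi$ is monic of degree $k$, Lagrange's formula gives

$$1=\sum_{i=0}^k\frac{\chi(t_i)}{\prod_{j\ne i}(t_i-t_j)}\le\beta^{-k}\sum_{i=0}^k\frac{w_z(x_i)}{W_i}\le(k+1)\beta^{-k}\kappa\max_i\frac{\sigma_M(x_i)}{W_i}.\qquad\square$$

**Example 1.** Let $M_p(x):=\{(\|x\|^2-p)^2\}$ on $\mathbb R^2$. Since $\sigma_{M_0}(x)\ge4\|x\|^3$, three centers suffice for $M_0$. For small $p>0$ the function $\sigma_{M_p}$ vanishes on a circle near the origin, so no finite number of centers suffices. Thus some exceptional data have to be excluded.

Our lower bounds for $\omega_k$ come from the following lemma.

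**Lemma 2.** *Let $\Omega$ be a ball and $q\ge k$. There is $L>0$ with the following property. Let $x_0,\dots,x_k\in\Omega$ be distinct, let $y_i^*$ be unit vectors, and let $T\subset\mathscr P_q$ be a subspace of codimension at most $k$. If*

$$|\langle y_i^*,Q(x_i)\rangle|\le\beta_i\|Q\|\qquad\forall Q\in T,\ i=0,\dots,k,$$

*then $\max_i\beta_i/W_i\ge1/L$.*

*Proof.* The polynomials

$$Q_i(x):=y_i^*\prod_{j\ne i}\Big\langle\frac{x_i-x_j}{\|x_i-x_j\|},\,x-x_j\Big\rangle$$

have degree $k$, and their norms are bounded by a constant $L/(k+1)$ independent of the $x_i$ and $y_i^*$. Moreover, $\langle y_j^*,Q_i(x_j)\rangle$ equals $W_i$ for $j=i$ and vanishes otherwise. Their span therefore has dimension $k+1$, and it contains an element $Q=\sum_j\alpha_jQ_j$ of $T$ with $\max_j|\alpha_j|=1$. If $|\alpha_i|=1$, then $W_i=|\langle y_i^*,Q(x_i)\rangle|\le L\beta_i$. □

## 5 The modulus for definable multifunctions

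**Theorem 2.** *Let $S:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed and definable in a polynomially bounded o-minimal structure. Let $U$ be a ball, $\Omega:=U+\mathscr B$, $R>0$ and $q\ge k\ge0$. Then there are a nonempty compact definable set $E\subset\mathscr P_q$ of codimension at least $k+1$ and a constant $c>0$ such that*

$$\omega_k(P+S;\Omega)\ge c\,\mathrm d(P,E)\qquad\text{for all }P\in\mathscr P_q,\ \|P\|\le R.\tag{10}$$

*Consequently, for each such $P\notin E$, the multifunction $P+S$ is metrically pseudo-regular on $U$ with $k$ centers and modulus $2^{k+3}/(c\,\mathrm d(P,E))$.*

We will select $k+1$ nearly degenerate points as functions of $P$ and differentiate them. The next lemma controls these derivatives in all but $k$ directions. Bounds for logarithmic derivatives along stratified Lipschitz fields are central to [21, 19], and the lemma is a variant of them. We derive it from (B).

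**Lemma 3.** *Let $B\subset\mathbb R^N$ be nonempty, bounded, open and definable. Let $g_1,\dots,g_J:B\to\mathbb R$ be definable, and let $0\le k<N$. Then there are a nonempty compact definable set $E$ with $\dim E\le N-k-1$, a constant $C$, and an open dense set $B'\subset B$ on which all $g_l$ are $C^1$, with the following property. For every $P\in B'$ there is a subspace $T\subset\mathbb R^N$ of codimension at most $k$ such that*

$$\mathrm d(P,E)\,|\nabla g_l(P)Q|\le C\,|g_l(P)|\,\|Q\|\qquad\forall Q\in T,\ l=1,\dots,J.\tag{11}$$

*Proof.* We first reduce to functions with bounded derivatives. Outside a closed nowhere dense set, each $g_l$ is locally either identically zero or nowhere zero. In the first case (11) is trivial. So we may redefine $g_l$ to be $1$ on its zero set.

Let $B_1\subset B$ be an open dense definable set on which all $g_l$ are $C^1$, and put $\varphi:=\mathrm d(\cdot,\mathbb R^N\setminus B_1)$. The maximum of $\sum_l(|g_l|+\|\nabla g_l\|)$ over the compact set $\{\varphi\ge1/t\}$ is a definable function of $t$. By polynomial boundedness, $\varphi^\nu\sum_l(|g_l|+\|\nabla g_l\|)$ is bounded on $B_1$ for some positive integer $\nu$.

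Put $h_0:=\varphi^{\nu+1}$ and $h_l:=h_0g_l$ on $B_1$, and extend these functions by zero. Then $h=(h_0,\dots,h_J)$ is continuous, and no component vanishes on $B_1$. On an open dense set $B'\subset B_1$ where $\varphi$ is $C^1$, the mapping $h$ is $C^1$ with bounded derivative. Since $\nabla g_l/g_l=\nabla h_l/h_l-\nabla h_0/h_0$, it suffices to prove (11) for $h_0,\dots,h_J$.

Let $\Gamma$ be the graph of $h$ over $\operatorname{cl}B$. It lies in $\mathbb R^D$, $D:=N+J+1$, with coordinates $(P,t_0,\dots,t_J)$. Fix a ball around the origin containing $\Gamma$, and let $H_l$ be its intersection with $\{t_l=0\}$. Apply (B) to

$$X:=\Gamma\cup H_0\cup\dots\cup H_J.$$

Put $j:=N-k-1$, and let $E$ be the projection of $X^j$ to $\mathbb R^N$ together with the origin.

Let $V$ be a stratified field on $X$ with Lipschitz constant $\Lambda$, and denote its $t_l$-component by $V_l$. The points of $H_l$ lying in no other $H_{l'}$ are dense in $H_l$, and they do not belong to $\Gamma$. Near such a point $X\subset\{t_l=0\}$. Hence $V_l=0$ at these points, and by continuity on $H_l$. Now fix $P\in B'$ and put $a:=(P,h(P))$. Near $a$ the set $X$ coincides with the manifold $\Gamma$, and $\mathrm d(a,H_l)=|h_l(P)|$. Therefore

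$$V(a)\text{ is tangent to }\Gamma,\qquad|V_l(a)|\le\Lambda|h_l(P)|.\tag{12}$$

It remains to find enough such fields. We may assume $\rho:=\mathrm d(P,E)>0$. Note that $\rho\le R_0:=\sup_{P'\in B}\|P'\|$ and $\mathrm d(a,X^j)\ge\rho$. Put

$$C_1:=C_0(R_0+2),\qquad\theta:=\min\Big\{\frac12,\frac1{2C_1\sqrt D}\Big\}.$$

Let $i$ be the least index greater than $j$ with $\mathrm d(a,X^i)\le\theta^{i-j}\rho$. It exists because $a\in X$ and $\dim X>j$. With $r:=\theta^{i-j-1}\rho$ we have

$$\mathrm d(a,X^{i-1})\ge r,\qquad\mathrm d(a,X^i)\le\theta r,\qquad\theta^D\rho\le r\le R_0.$$

A point $a'\in X^i$ nearest to $a$ thus satisfies $\mathrm d(a',X^{i-1})\ge r/2$. Let $e^1,\dots,e^i$ be an orthonormal basis of the tangent space of $X^i\setminus X^{i-1}$ at $a'$. The field which equals $0$ on $X^{i-1}$ and $e^\mu$ at $a'$ is stratified and has Lipschitz constant at most $2/r$. By (B) it extends to a stratified field $V^\mu$ on $X$ with Lipschitz constant $C_1/r$. In particular $\|V^\mu(a)-e^\mu\|\le C_1\theta$.

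For $\alpha\in\mathbb R^i$, the vector $v:=\sum_\mu\alpha_\mu V^\mu(a)$ therefore satisfies $\|v\|\ge\|\alpha\|/2$. By (12) it has the form $v=(Q,\nabla h(P)Q)$, and

$$|\nabla h_l(P)Q|\le\frac{C_1\sqrt D}{r}|h_l(P)|\,\|\alpha\|\le\frac{2C_1\sqrt D}{\theta^D\rho}\Big(1+\sup_{B'}\|\nabla h\|\Big)|h_l(P)|\,\|Q\|.$$

These vectors $Q$ form a subspace $T$ of dimension $i\ge N-k$. □

*Proof of Theorem 2.* Write $\omega(P):=\omega_k(P+S;\Omega)$ and $N:=\dim\mathscr P_q$, so that $N>k$. A *configuration* is a family $(x_i,s_i,\xi_i,y_i^*)_{i=0}^k$ with distinct $x_i\in\Omega$ and

$$s_i\in S(x_i),\qquad\|y_i^*\|=1,\qquad(\xi_i,-y_i^*)\in\hat N((x_i,s_i);\operatorname{gph}S).$$

The configurations form a definable set which does not depend on $P$. If it is empty, then $\omega\equiv\infty$ and we take $E=\{0\}$. Otherwise, by (8), $\omega(P)$ is the infimum over all configurations of $\max_i(\|y_i\|+\|x_i^*\|)/W_i$, where

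$$y_i:=P(x_i)+s_i,\qquad x_i^*:=\nabla P(x_i)^*y_i^*+\xi_i.$$

So $\omega$ is finite and definable. As an infimum of continuous functions it is upper semicontinuous.

The set $\{\omega>0\}$ is dense. Indeed, given $P$, (A) provides arbitrarily small $b\in\mathbb R^m$ such that $P-b+S$ is metrically regular near every point $(x,0)$ of its graph. If $\inf_\Omega\sigma_{P-b+S}$ were zero, compactness would yield a limiting normal $(0,-y^*)\ne0$ at one of these points, contrary to the Mordukhovich criterion. Since the $W_i$ are bounded, $\omega(P-b)>0$.

Hence the interior $B$ of the definable set $\{P\mid\|P\|<R,\ \omega(P)>0\}$ is dense in $R\mathscr B$. By definable choice, we select for each $P\in B$ a configuration, depending definably on $P$, such that

$$\|y_i\|+\|x_i^*\|\le2\,\omega(P)\,W_i,\qquad i=0,\dots,k.\tag{13}$$

Apply Lemma 3 to all coordinates of the mappings $P\mapsto x_i$ and $P\mapsto y_i$. This gives $E$, $B'$ and $C$.

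Fix $P\in B'$ with $\rho:=\mathrm d(P,E)>0$, and let $T$ be the corresponding subspace. For $Q\in T$ denote by a dot the derivative at $P$ in direction $Q$. By (11),

$$\rho\|\dot x_i\|\le C\|x_i\|\,\|Q\|,\qquad\rho\|\dot y_i\|\le C\|y_i\|\,\|Q\|.\tag{14}$$

The curve $t\mapsto(x_i,s_i)(P+tQ)$ lies in $\operatorname{gph}S$. Its velocity at $t=0$ is $(\dot x_i,\ \dot y_i-Q(x_i)-\nabla P(x_i)\dot x_i)$, and this vector is orthogonal to the regular normal $(\xi_i,-y_i^*)$. In other words,

$$\langle y_i^*,Q(x_i)\rangle=\langle y_i^*,\dot y_i\rangle-\langle x_i^*,\dot x_i\rangle.$$

Since $\Omega$ is bounded, (13) and (14) give a constant $C'$, independent of $P$, with

$$|\langle y_i^*,Q(x_i)\rangle|\le\frac{C'\omega(P)}{\rho}\,W_i\,\|Q\|\qquad\forall Q\in T.$$

Lemma 2 now yields $\omega(P)\ge\rho/(LC')$. This proves (10) on $B'$. By density and upper semicontinuity it holds on all of $R\mathscr B$. The last assertion follows from Theorem 1. □

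**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\operatorname{vol}\{P\in R\mathscr B\mid\kappa_k(P+S;U)>t\}=O(t^{-k-1})\qquad(t\to\infty).$$

*Hence $\kappa_k(P+S;U)^\alpha$ is integrable over $R\mathscr B$ for $0<\alpha<k+1$.*

*Proof.* This set lies within distance $O(1/t)$ of $E$. So it is covered by $O(t^{N-k-1})$ balls of radius $O(1/t)$. □

**Example 2.** Let $\mathcal K\subset\mathbb R^m$ be closed and semialgebraic, for instance a cone of positive semidefinite matrices, and let $\Sigma(A,b):=\{x\mid Ax+b\in\mathcal K\}$. Take $S\equiv-\mathcal K$ and $q=k=1$. For all data $(A,b)$ in a given ball and outside a set $E$ of codimension at least two, there is a single point $z$ such that

$$\min\{1,\mathrm d(x,\Sigma(A,b)\cup\{z\})\}^2\le\frac{C}{\mathrm d((A,b),E)}\,\mathrm d(Ax+b,\mathcal K)\qquad\forall x\in U.$$

The constant stays bounded where the data cross the boundary between feasible and infeasible systems away from $E$.

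The next two examples show that Theorem 2 is sharp.

**Example 3.** Let $n=m=1$, $q=k$, $U=[-1,k+1]$ and $S(x):=\{\prod_{i=0}^k(x-i)^2\}$. At the points $x_i=i$ we have $\sigma_{P+S}(i)=|P(i)|+|P'(i)|$ and $W_i\ge1$. Theorem 1(2.) gives

$$\kappa_k(P+S;U)\ge c/\|P\|,\qquad\kappa_k(S;U)=\infty.$$

Since $\dim\mathscr P_k=k+1$, the codimension of $E$ cannot be increased, the power of the distance in (3) cannot be decreased, and the exponent in Corollary 1 is exact. For $q<k$, a subset of $\mathscr P_q$ of codimension $k+1$ is empty and cannot contain $P=0$. So the condition $q\ge k$ is needed as well.

**Example 4.** Let $\psi(x):=e^{-1/x}$ for $x>0$ and $\psi(x):=0$ otherwise. Take $S(x):=\{x^2,\ x^2+\psi(x)\}$, $U=[-1,1]$ and $q=k=1$. For small $x_1>0$ put $x_0:=t:=x_1+\psi'(x_1)/2$ and $P_t(x):=t^2-2tx$. The two branches of $P_t+S$ are $(x-t)^2$ and $(x-t)^2+\psi(x)$. They are stationary at $x_0$ and $x_1$, respectively. Hence $\sigma_{P_t+S}(x_0)=0$ and

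$$\frac{\sigma_{P_t+S}(x_1)}{|x_1-x_0|}\le\frac{\psi'(x_1)}2+\frac{2\psi(x_1)}{\psi'(x_1)}=\frac{\psi'(x_1)}2+2x_1^2\le3t^2.$$

So $\kappa_1(P_t+S;U)\ge c/t^2$. A definable set $E\subset\mathscr P_1$ of codimension two is finite, and then $\mathrm d(P_t,E)\ge c't$ for small $t$. Thus (3) fails.

Every o-minimal structure on the real field which is not polynomially bounded defines the exponential function [16]. Therefore *Theorem 2 holds in an o-minimal structure if and only if the structure is polynomially bounded.* By contrast, (A) holds in every o-minimal structure.

## 6 Smooth perturbations

We now allow the single-valued part to be a smooth mapping which need not be definable. The test defining $\omega_k$ uses only values and first derivatives at $k+1$ points, so interpolation reduces it to polynomials. The use of Kergin interpolation for colliding points is borrowed from [1, 8].

**Theorem 3.** *Let $S$, $U$ and $\Omega$ be as in Theorem 2, let $\Pi\subset\mathbb R^k$ be compact, and put $q:=(n+1)(k+1)-1$. Let $F:\mathbb R^k\times\mathbb R^n\to\mathbb R^m$ be of class $C^{q+1}$. Then for almost every $P\in\mathscr P_q$ there are $\kappa,\eta>0$ such that*

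$$\kappa_k(G+S;U)<\kappa$$

*for every $C^q$ mapping $G$ which satisfies $\|G-F(p,\cdot)-P\|_{C^q(\Omega)}\le\eta$ for some $p\in\Pi$.*

In particular, the families with $\sup_{p\in\Pi}\kappa_k(F(p,\cdot)+S;U)<\infty$ contain an open and dense set in the topology of $C^{q+1}$ convergence on compact sets. For such a family, (7) holds for *every* $p\in\Pi$ with one constant and with centers depending on $p$.

*Proof.* Write $F_p:=F(p,\cdot)$ and $N:=\dim\mathscr P_q$. For $\mathbf x\in(\mathbb R^n)^{k+1}$ let $K_{\mathbf x}$ be the Kergin operator whose $q+1$ nodes are the $x_i$, each repeated $n+1\ge2$ times. It suffices to consider $\|P\|\le R_0$ for fixed $R_0$. Choose $R$ with $\|K_{\mathbf x}F_p\|+R_0<R$ for all $p\in\Pi$ and $\mathbf x\in\Omega^{k+1}$.

Let $E_k,E_q\subset\mathscr P_q$ be the sets given by Theorem 2 for $k$ and for $q$ centers. For $H\in\mathscr P_q$ let $\operatorname{Sing}H$ be the set of limits of sequences $(x^\nu)$ in $\Omega$ with $\sigma_{H+S}(x^\nu)\to0$. By (9), this set is finite if $\|H\|\le R$ and $H\notin E_q$. Therefore the definable set

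$$\mathscr D:=\{(\mathbf x,H)\mid H\in E_k,\ \|H\|\le R,\ x_0,\dots,x_k\in\operatorname{Sing}H\}$$

satisfies

$$\dim\mathscr D\le\max\{N-k-1,\ N-q-1+n(k+1)\}=N-k-1.$$

So $\Pi\times\mathscr D$ lies in finitely many $C^1$ manifolds of dimension less than $N$. Its image under the $C^1$ mapping $(p,\mathbf x,H)\mapsto H-K_{\mathbf x}F_p$ is thus a null set. We show that every $P$ for which the assertion fails belongs to this image.

For such $P$, Theorem 1 provides $p^\nu\in\Pi$, mappings $G^\nu$, and tuples $\mathbf x^\nu$ of distinct points of $\Omega$ with

$$\|G^\nu-F_{p^\nu}-P\|_{C^q(\Omega)}\to0,\qquad\max_i\sigma_{G^\nu+S}(x_i^\nu)/W_i^\nu\to0.$$

We may assume $p^\nu\to p$ and $\mathbf x^\nu\to\mathbf x$. By (C),

$$H^\nu:=K_{\mathbf x^\nu}G^\nu\to H:=K_{\mathbf x}F_p+P,\qquad\|H\|<R.$$

By (8), $\sigma_{H^\nu+S}$ and $\sigma_{G^\nu+S}$ agree at the points $x_i^\nu$. Hence $\omega_k(H^\nu+S;\Omega)\to0$, and (10) gives $H\in E_k$. Since the $W_i^\nu$ are bounded, (8) also gives $\sigma_{H+S}(x_i^\nu)\to0$. Thus $(\mathbf x,H)\in\mathscr D$ and $P=H-K_{\mathbf x}F_p$. □

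For the class studied in [9, Section 5], taken in finite dimensions, genericity can be replaced by a condition at one point. Let $\operatorname{gph}S$ be a finite union of convex polyhedra, let $F$ be of class $C^\infty$, and let $0\in F(\bar x)+S(\bar x)$. Consider the faces of these polyhedra which contain $(\bar x,-F(\bar x))$. List their distinct affine hulls, other than the whole space, as

$$\{(x,s)\mid A_lx+B_ls=b_l\},$$

where $(A_l,B_l)$ maps onto $\mathbb R^{m_l}$. Put $H_l(x):=A_lx-B_lF(x)-b_l$. With $\mathcal E$ the ring of smooth function germs at $\bar x$, the *Tjurina number* of $H_l$ is

$$\tau_l:=\dim_{\mathbb R}\ \mathcal E^{m_l}\big/\big(\nabla H_l\,\mathcal E^n+\mathcal E^{m_l\times m_l}H_l\big).$$

**Theorem 4.** *In this situation assume that $k:=\sum_l\tau_l$ is finite. Then there are balls $U\subset\Omega$ around $\bar x$ and $\kappa,\eta>0$ such that $\kappa_k(G+S;U)<\kappa$ for every $C^{2k+1}$ mapping $G$ with $\|G-F\|_{C^{2k+1}(\Omega)}\le\eta$.*

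*Proof.* We use Malgrange's preparation theorem [10, Chapter IV] in the following form. Let $\mathcal A$ be a finitely generated module over the smooth germs in $(x,P)$ at $(\bar x,0)$, and let $\mathfrak m$ be the ideal generated by the coordinates of $P$. If finitely many elements span $\mathcal A/\mathfrak m\mathcal A$ over $\mathbb R$, then they generate $\mathcal A$ over the smooth germs in $P$.

For $P\in\mathscr P_{2k+1}$ put $H_{l,P}:=H_l-B_lP$. Let $\mathcal A$ be the quotient in the definition of $\tau_l$, formed with $H_{l,P}$ and with germs in $(x,P)$. Then $\mathcal A/\mathfrak m\mathcal A$ has dimension $\tau_l$. Let $e_{l\nu}(x)$ represent a basis. We expand $B_lQ$ for $Q$ in a basis of $\mathscr P_k$ and extend linearly. For all $(x,P)$ in a fixed neighborhood of $(\bar x,0)$ and all $Q\in\mathscr P_k$ this gives

$$B_lQ(x)=\nabla H_{l,P}(x)\,v_l+\Theta_l\,H_{l,P}(x)+\sum_{\nu=1}^{\tau_l}c_{l\nu}(P,Q)\,e_{l\nu}(x).\tag{15}$$

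Here the $c_{l\nu}$ are linear in $Q$. The vectors $v_l$ and the matrices $\Theta_l$ depend on $(x,P,Q)$ and have norm at most $C\|Q\|$. The common kernel $T_P\subset\mathscr P_k$ of all $c_{l\nu}(P,\cdot)$ has codimension at most $k$.

We claim that, for $(x,P)$ near $(\bar x,0)$ and all $y,x^*,y^*$ as in the definition of $\sigma_{F+P+S}(x)$,

$$|\langle y^*,Q(x)\rangle|\le C'(\|y\|+\|x^*\|)\|Q\|\qquad\forall Q\in T_P.\tag{16}$$

This is clear if $\|y\|$ exceeds a fixed small $\varepsilon>0$. Otherwise the point $(x,s)$ with $s:=y-F(x)-P(x)$ is so close to $(\bar x,-F(\bar x))$ that every face containing it also contains $(\bar x,-F(\bar x))$. It lies in the relative interior of some face, and the regular normal $(x^*-\nabla(F+P)(x)^*y^*,-y^*)$ is orthogonal to this face. So this normal equals $(A_l^*\mu,B_l^*\mu)$ for some $l$ and some $\mu$ with $\|\mu\|\le C(1+\|x^*\|)$. It follows that

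$$y^*=-B_l^*\mu,\qquad x^*=\nabla H_{l,P}(x)^*\mu,\qquad H_{l,P}(x)=-B_ly.$$

Taking the inner product of (15) with $\mu$ and using $\|y\|\le\varepsilon$, we obtain (16).

By Lemma 2, $\omega_k(F+P+S;\Omega)\ge c>0$ for a small ball $\Omega$ around $\bar x$ and all small $P$. Given $G$ and distinct $x_0,\dots,x_k\in\Omega$, let $P$ be the Kergin interpolant of $G-F$ with each node taken twice. Then $\|P\|\le C\eta$, and $\sigma_{G+S}(x_i)=\sigma_{F+P+S}(x_i)$ for all $i$. For small $\eta$ we conclude $\omega_k(G+S;\Omega)\ge c$. Theorem 1 now applies to any smaller concentric ball $U$. □

For the constraint $x^3\le0$ of [9, Example 4] there is a single function $H_1=-x^3$, with $\tau_1=2$. So two centers and one modulus serve for all $C^5$-small perturbations.

## 7 Optimality conditions

We first show that the weight controls the size of Lagrange multipliers.

**Proposition 1.** *Let $M$ be metrically pseudo-regular on $U$ with centers $z$ and modulus $\kappa$. Let $\bar x\in\operatorname{int}U\setminus Z$ be a local minimizer of a $C^1$ function $f$ subject to $0\in M(x)$. Then there is $y^*$ with*

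$$(-\nabla f(\bar x),-y^*)\in N((\bar x,0);\operatorname{gph}M),\qquad\|y^*\|\le\frac{\kappa\|\nabla f(\bar x)\|}{w_z(\bar x)}.$$

*Proof.* Passing to the limit in Theorem 1(2.), we see that every limiting normal $(x^*,-y^*)$ at $(\bar x,0)$ satisfies $w_z(\bar x)\|y^*\|\le\kappa\|x^*\|$. In particular, the constraint $(x,0)\in\operatorname{gph}M$ satisfies the basic constraint qualification. A multiplier therefore exists by [22, Theorems 6.12 and 6.14], and the same inequality bounds it. □

Along a generic $k$-parameter family as in Theorem 3, multipliers thus grow at most like the reciprocal of a product of $k$ distances. The centers do not depend on the objective, and $\kappa$ depends neither on the objective nor on the parameter.

Finally, consider the problems

$$\min_x f(p,x)\quad\text{subject to}\quad0\in M_p(x):=F(p,x)+S(x),\qquad p\in\Pi.\tag{17}$$

As in [9, Proposition 2], we adjoin the objective to the constraints.

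**Theorem 5.** *Let $S$ and $U$ be as in Theorem 2, let $\Pi\subset\mathbb R^k$ be compact, and let $(f,F)$ be of class $C^{q+1}$ with $q:=(n+1)(k+2)-1$. After addition to $(f,F)$ of almost any polynomial mapping in $x$ of degree at most $q$, there is $\kappa>0$ with the following property.*

*Let $p\in\Pi$ and $r>0$, and let $\bar x\in U$ be optimal among the feasible points of (17) in $\bar x+r\mathscr B$. Then there is a tuple $z=(\bar x,z_1,\dots,z_k)$ such that*

$$\max\{f(p,x)-f(p,\bar x),0\}+\mathrm d(0,M_p(x))\ge\frac1\kappa\,\delta_z(x)\,\|x-\bar x\|\prod_{j=1}^k\|x-z_j\|\tag{18}$$

*for all $x\in U$ with $\|x-\bar x\|\le r/2$.*

*Proof.* Consider

$$\tilde M_{p,\alpha}(x):=(f(p,x)-\alpha,\ F(p,x))+\mathbb R_+\times S(x)$$

as a family with $k+1$ parameters. Apply Theorem 3 on $\Pi\times[-j,j]$ for every $j\in\mathbb N$, and fix a perturbation outside the union of the null sets. Choose $j$ larger than the maximum of the perturbed $|f|$ on $\Pi\times U$, and let $\kappa$ be the corresponding constant. Then $\tilde M:=\tilde M_{p,f(p,\bar x)}$ is metrically pseudo-regular on $U$ with some $k+1$ centers $z$ and modulus $\kappa$.

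By optimality, $\tilde M^{-1}(-t,0)$ does not meet $\bar x+r\mathscr B$ for any $t>0$. If $\bar x$ were not a center, (5) with $x=\bar x$ and $y=(-t,0)$ would contradict this for small $t$. So $\bar x$ is a center.

If (18) fails at $x$, then $\kappa\,\mathrm d(0,\tilde M(x))<\delta_z(x)w_z(x)$. Thus $x\notin Z$, and $y=(-t,0)$ satisfies (6) for small $t>0$. By (5), the set $\tilde M^{-1}(y)$ contains a point within distance $\delta_z(x)\le\|x-\bar x\|$ of $x$. This point lies in $\bar x+r\mathscr B$, a contradiction. □

For $k=0$, (18) is quadratic growth near $\bar x$, whose genericity for semialgebraic problems is the subject of [7]. For $k\ge1$ it remains valid, with the same constant, at parameters where constraint qualifications fail or minimizers merge. In particular, let $\bar x\in U$ be a global minimizer and let $\varepsilon<1/\kappa$. Then all points of $U$ at which the left-hand side of (18) is at most $\varepsilon$ lie in $k+1$ balls of radius $(\kappa\varepsilon)^{1/(k+2)}$, whatever the value of $p\in\Pi$.

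## References

[1] M. Ancona, T. Letendre, *Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields*, arXiv:2307.10659.

[2] M. Benko, P. Mehlitz, *On the directional asymptotic approach in optimization theory*, Math. Program., 209 (2025), pp. 859–937.

[3] J. Bolte, A. Hochart, E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[4] F. Cucker, T. Krick, G. Malajovich, M. Wschebor, *A numerical algorithm for zero counting. II: Distance to ill-posedness and smoothed analysis*, J. Fixed Point Theory Appl., 6 (2009), pp. 285–294.

[5] J. W. Demmel, *The probability that a numerical analysis problem is difficult*, Math. Comp., 50 (1988), pp. 449–480.

[6] L. van den Dries, *Tame topology and o-minimal structures*, Cambridge University Press, 1998.

[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

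[8] L. Gass, M. Stecconi, *The number of critical points of a Gaussian field: finiteness of moments*, Probab. Theory Related Fields, 190 (2024).

[9] H. Gfrerer, *On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs*, NuMa-Report 2012-10, Johannes Kepler University Linz; Set-Valued Var. Anal., 22 (2014), pp. 79–115. Our numbering refers to the report.

[10] M. Golubitsky, V. Guillemin, *Stable mappings and their singularities*, Springer, New York, 1973.

[11] I. Halupczok, Y. Yin, *Lipschitz stratifications in power-bounded o-minimal fields*, J. Eur. Math. Soc., 20 (2018), pp. 2717–2767.

[12] N. Hamada, K. Hayano, H. Teramoto, *Characterization of generic parameter families of constraint mappings in optimization*, arXiv:2407.12333.

[13] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl., 335 (2007), pp. 882–901.

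[14] H. Th. Jongen, P. Jonker, F. Twilt, *Critical sets in parametric optimization*, Math. Program., 34 (1986), pp. 333–353.

[15] G. Li, B. S. Mordukhovich, T. T. A. Nghia, T. S. Pham, *Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates*, Math. Program., 168 (2018), pp. 313–346.

[16] C. Miller, *Exponentiation is hard to avoid*, Proc. Amer. Math. Soc., 122 (1994), pp. 257–259.

[17] T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math., 243 (1985).

[18] H. V. Ngai, N. H. Tron, N. V. Vu, M. Théra, *Directional metric pseudo subregularity of set-valued mappings: a general model*, Set-Valued Var. Anal., 28 (2020), pp. 61–87.

[19] N. Nguyen, G. Valette, *Lipschitz stratifications in o-minimal structures*, Ann. Sci. Éc. Norm. Supér., 49 (2016), pp. 399–421.

[20] A. Parusiński, *Lipschitz properties of semi-analytic sets*, Ann. Inst. Fourier, 38 (1988), no. 4, pp. 189–213.

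[21] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. Éc. Norm. Supér., 27 (1994), pp. 661–696.

[22] R. T. Rockafellar, R. J-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

[23] T. Roubal, *Anisotropic higher-order semiregularity of degenerate generalized equations*, arXiv:2607.29114.

[24] E. B. Saff, V. Totik, *Logarithmic potentials with external fields*, Springer, Berlin, 1997.

[25] Y. Yomdin, G. Comte, *Tame geometry with application in smooth analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
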